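# The generalized decomposition theorem in nonreflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Song and Cao asked whether Alber's decomposition theorem remains true for proximinal convex cones in arbitrary Banach spaces. We first show that the decomposition of elements always does. Their own decomposition extends to every proximinal convex set, bounded or not, exactly at the points where its scalar parameter is positive. We then give a condition (A) on the duality mapping under which norm-attaining functionals can be decomposed as well. It holds in all reflexive strictly convex spaces and in some nonreflexive ones. For order continuous Banach function spaces with smooth dual, it is necessary and sufficient. As applications, we determine when the whole theorem holds in the spaces $E^{p(\cdot)}$ with $1<p(\cdot)<\infty$, in the Orlicz spaces $E^\Phi[0,1]$ with a differentiable strictly convex N-function, and, in set-valued form, in the spaces $C_0(T)$.

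*Keywords:* Duality mapping; Metric projection; Generalized projection; Proximinal cone; Norm-attaining functional; Generalized decomposition theorem

## 1. Introduction

By a theorem of Moreau [11], a closed convex cone $K$ in a Hilbert space and its polar $K^0$ split every vector orthogonally:
$$x=P_Kx+P_{K^0}x,\qquad \langle P_Kx,P_{K^0}x\rangle=0.$$
Alber [2] carried this over to Banach spaces by means of the duality mapping $J$, its inverse $J^*$, and his generalized projection $\Pi$ [1]. In the form given by Song and Cao [15, Theorem 3.1], the result says that in a reflexive, strictly convex and smooth space $X$,
$$x=P_Kx+J^*\Pi_{K^0}Jx,\qquad \langle \Pi_{K^0}Jx,P_Kx\rangle=0, \tag{1}$$
$$\phi=P_{K^0}\phi+J\Pi_KJ^*\phi,\qquad \langle P_{K^0}\phi,\Pi_KJ^*\phi\rangle=0 \tag{2}$$
for $x\in X$ and $\phi\in X^*$. In the same spaces, Song and Cao [15, Theorem 3.3] proved that if $C$ is nonempty, bounded, closed and convex and $Jz\notin C^0$, then
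$$z=\mu P_C(z/\mu)+J^*\Pi_{C^0}Jz \tag{3}$$
with a specified $\mu>0$.

Combettes and Reyes [5] later extended (1) to convex functions and Legendre kernels, still in reflexive spaces. For general Banach spaces, decompositions along cones appear in [13] and [15, Theorem 3.2], and generalized projections are studied in [9]. After their Theorem 3.2, Song and Cao asked whether a result like (1)–(2) holds when $X$ is arbitrary and $K$ is only proximinal.

The two formulas behave differently. In Section 3 we extend (1) and (3) to all Banach spaces by standard convex duality. Formula (2) is the harder one. It makes sense only for $\phi\in J(X)$, and it requires that the existence of metric projections should force the existence of generalized projections. We prove this under a condition (A) that does not imply reflexivity. In Section 4 we show that (A) is also necessary among order continuous Banach function spaces with smooth dual.

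Section 5 gives explicit criteria for three classical families. For example, (1) and (2) hold as written, for every proximinal convex cone and every $\phi\in J(X)$, in the nonreflexive space $E^\Phi[0,1]$ with $\Phi(t)=\cosh t-1$. We do not obtain an intrinsic criterion for (2) that covers all Banach spaces.

## 2. Preliminaries

Throughout, $X$ is a real Banach space, regarded as a subspace of $X^{**}$. Convex sets are nonempty. Put
$$J(x)=\{\phi\in X^*:\langle\phi,x\rangle=\|\phi\|^2=\|x\|^2\}.$$
We write $\widetilde J$ for the duality mapping of $X^*$, with values in $X^{**}$, and set $J^*\phi=\widetilde J\phi\cap X$. Thus $J^*\phi\ne\emptyset$ exactly when $\phi\in J(X)$, that is, when $\phi$ attains its norm. We use the following facts (see [8]).

- $J(X)$ is dense in $X^*$ (Bishop–Phelps).
- $J(X)=X^*$ if and only if $X$ is reflexive (James).
- If $X^*$ is smooth, then $\widetilde J$ is single-valued and $X$ is strictly convex.

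The set of points of $C$ nearest to $x$ is $\pi(C|x)$, and $C$ is *proximinal* if this set is never empty. For $C\subset X$ and $D\subset X^*$, define
$$\Pi(C|\phi)=\operatorname*{argmin}_{y\in C}\big(\|y\|^2-2\langle\phi,y\rangle\big),\qquad
\Pi(D|x)=\operatorname*{argmin}_{\chi\in D}\big(\|\chi\|^2-2\langle\chi,x\rangle\big).$$
When $X$ is smooth and strictly convex and these three sets are singletons, their elements are denoted by $P_Cx$, $\Pi_CJ^*\phi$ and $\Pi_DJx$, in agreement with [15].

Let $\delta_C$ and $\sigma_C$ be the indicator and support functions of $C$. The polar set is $C^0=\{\sigma_C\le1\}$, and the barrier cone is $b(C)=\{\sigma_C<\infty\}$.

For a proper lower semicontinuous convex function $f$ on $X$, and for $z\in X$ and $\phi\in X^*$, consider the problems
$$(\mathrm P)\quad \min_{u\in X}\ f(u)+\tfrac12\|z-u\|^2-\langle\phi,u\rangle,$$
$$(\mathrm D)\quad \min_{\psi\in X^*}\ f^*(\psi)+\tfrac12\|\psi-\phi\|^2-\langle\psi,z\rangle.$$
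We call $(f,z,\phi)$ the data. Subdifferentials of $f^*$ are taken in $X^{**}$. The next lemma is a form of Fenchel duality.

**Lemma 2.1.** *Problem* (D) *has a solution, and $\psi$ solves it if and only if*
$$z\in\partial f^*(\psi)+\widetilde J(\psi-\phi). \tag{4}$$
*A pair $(u,\psi)$ consists of solutions of* (P) *and* (D) *if and only if*
$$\psi\in\partial f(u),\qquad \psi-\phi\in J(z-u). \tag{5}$$

**Proof.** The squared norms are continuous. Hence the subdifferential sum rule gives (4), and Fenchel's theorem gives $\inf(\mathrm P)+\min(\mathrm D)+\langle\phi,z\rangle=0$; see [16, Section 2.8]. The sum of the two objectives and $\langle\phi,z\rangle$ equals
$$\big[f(u)+f^*(\psi)-\langle\psi,u\rangle\big]+\big[\tfrac12\|z-u\|^2+\tfrac12\|\psi-\phi\|^2-\langle\psi-\phi,z-u\rangle\big].$$
Both brackets are nonnegative, and they vanish exactly when (5) holds. $\square$

## 3. Generalized decomposition theorem

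**Theorem 3.1.** *Let $C$ be a proximinal convex subset of a Banach space $X$, and let $z\in X$. Then $\Pi(C^0|z)\neq\emptyset$, and*
$$\mu=\langle\psi,z\rangle-\|\psi\|^2$$
*is nonnegative and independent of $\psi\in\Pi(C^0|z)$. Moreover:*

(i) *$\mu>0$ if and only if $\Pi(b(C)|z)\cap C^0=\emptyset$. For bounded $C$, this means $J(z)\cap C^0=\emptyset$.*

(ii) *If $\mu>0$, then for all $c\in\pi(C|z/\mu)$ and $\psi\in\Pi(C^0|z)$,*
$$z\in\mu c+J^*\psi,\qquad\langle\psi,c\rangle=1.$$

(iii) *If $t>0$, $c\in C$ and $\psi\in C^0$ satisfy $z\in tc+J^*\psi$ and $\langle\psi,c\rangle=1$, then $t=\mu$, $c\in\pi(C|z/\mu)$ and $\psi\in\Pi(C^0|z)$.*

(iv) *If $C$ is a cone, then $z\in u+J^*\psi$ and $\langle\psi,u\rangle=0$ for all $u\in\pi(C|z)$ and $\psi\in\Pi(C^0|z)$.*

**Proof.** The function $Q(\chi)=\frac12\|\chi\|^2-\langle\chi,z\rangle$ attains its minimum on $C^0$ by weak\* compactness. Regard this as minimization on $b(C)$ under the constraint $\sigma_C\le1$. Slater's condition holds at $0$. Hence there is $m\ge0$ such that every $\psi\in\Pi(C^0|z)$ minimizes $Q+m\sigma_C$ on $b(C)$ and satisfies $m\sigma_C(\psi)=m$. Differentiating along $t\mapsto t\psi$ at $t=1$ gives $\langle\psi,z\rangle-\|\psi\|^2=m$. Thus $\mu=m$.

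If $\mu=0$, then $\psi\in\Pi(b(C)|z)\cap C^0$. Conversely, a member of this intersection lies in $\Pi(C^0|z)$ and minimizes $Q$ on its own ray, which gives $\mu=0$. Since $\Pi(X^*|z)=J(z)$, (i) follows.

If $\mu>0$, then $\sigma_C(\psi)=1$ and $\psi$ solves (D) with data $(\delta_{\mu C},z,0)$. Now (5) gives (ii).

In (iii), every $\chi\in C^0$ satisfies
$$Q(\chi)\ge-\tfrac12\|z-tc\|^2-t,$$
with equality at $\psi$. So $\psi\in\Pi(C^0|z)$ and $\mu=\langle\psi,tc\rangle=t$. The pair $(tc,\psi)$ satisfies (5) for $(\delta_{tC},z,0)$, whence $c\in\pi(C|z/t)$.

Finally, (iv) is (5) for $(\delta_C,z,0)$, because $\sigma_C=\delta_{C^0}$ for a cone. $\square$

**Remark.** In a smooth space, a nearest point $c$ to $z/t$ has $J(z-tc)$ as a normal to $C$. Therefore (iii) includes the uniqueness of the solution of the scalar equation in [15, Theorem 3.3].

We turn to (2). Let $K$ be a closed convex cone. By Lemma 2.1 with data $(\delta_K,0,\phi)$, the set $\pi(K^0|\phi)$ is nonempty, and
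$$\phi\in\psi+J(u),\qquad\langle\psi,u\rangle=0 \tag{6}$$
for all $\psi\in\pi(K^0|\phi)$ and $u\in\Pi(K|\phi)$. So the only issue is whether $u$ exists.

We say that $X$ has the *decomposition property* if $\Pi(K|\phi)\ne\emptyset$ for every proximinal convex cone $K$ and every $\phi\in J(X)$.

We say that $X$ satisfies *condition* (A) if $X^*$ is smooth and, whenever $j_1,j_2\in X^*\setminus\{0\}$ and $j_1-j_2\in J(X)$,
$$\widetilde Jj_1-t\widetilde Jj_2\in X\quad\text{for some }t>0.$$
Every reflexive strictly convex space satisfies (A).

**Theorem 3.2.** *Let $X$ satisfy* (A). *Let $f$ be proper, lower semicontinuous and convex, and suppose that $tf+\frac12\|z-\cdot\|^2$ attains its infimum for all $t>0$ and $z\in X$. Then $f+\frac12\|\cdot\|^2-\phi$ has a unique minimizer for every $\phi\in J(X)$.*

*In particular, $\Pi(C|\phi)$ is a singleton for every proximinal convex set $C$ and every $\phi\in J(X)$.*

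**Proof.** Let $\psi$ solve (D) with data $(f,0,\phi)$. By (4),
$$v:=\widetilde J(\phi-\psi)\in\partial f^*(\psi).$$
We claim that $v\in X$. This is clear if $\psi=0$ or $\psi=\phi$. Otherwise, apply (A) to $\phi-\psi$ and $-\psi$ to obtain $t>0$ such that
$$z:=v+t\widetilde J\psi\in X.$$
Since $\partial(tf)^*(t\psi)=\partial f^*(\psi)$, (4) shows that $t\psi$ solves (D) with data $(tf,z,0)$. By hypothesis, the corresponding problem (P) has a solution $u\in X$. From (5) and the smoothness of $X^*$ we get $z-u=t\widetilde J\psi$. Hence $v=u\in X$.

It follows that $(v,\psi)$ satisfies (5) for $(f,0,\phi)$, so $v$ is a minimizer. It is unique because $X$ is strictly convex. For the last assertion, take $f=\delta_C$. $\square$

The next theorem contains Theorems 3.1 and 3.3 of [15], since in a reflexive space every closed convex set is proximinal and $J(X)=X^*$.

**Theorem 3.3.** *Let $X$ be a smooth Banach space satisfying* (A), *and let $x,z\in X$ and $\phi\in J(X)$.*

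(i) *Formulas* (1) *and* (2) *hold for every proximinal convex cone $K$.*

(ii) *Let $C$ be a proximinal convex set. Formula* (3) *holds whenever the number $\mu$ of Theorem 3.1 is positive. If $\pi(b(C)|\phi)\cap C^0=\emptyset$, which for bounded $C$ means $\phi\notin C^0$, then*
$$\phi=P_{C^0}\phi+\nu J\Pi_C(J^*\phi/\nu),\qquad \nu=\langle P_{C^0}\phi,J^*(\phi-P_{C^0}\phi)\rangle>0.$$

*All projections in these formulas exist and are unique.*

**Proof.** Formulas (1)–(3) follow from Theorems 3.1 and 3.2 and (6). The projections in $X$ are unique by strict convexity. Those in $X^*$ are then determined by (5), since $J$ is single-valued.

For the last formula, let $\nu\ge0$ be a Lagrange multiplier for minimizing $\frac12\|\chi-\phi\|^2$ on $b(C)$ subject to $\sigma_C(\chi)\le1$. The hypothesis excludes $\nu=0$. Thus each $\psi$ in the nonempty set $\pi(C^0|\phi)$ satisfies $\sigma_C(\psi)=1$ and solves (D) with data $(\delta_{\nu C},0,\phi)$. By Theorem 3.2, (P) has the unique solution $u=\nu\Pi_C(J^*\phi/\nu)$. Now (5) gives $\phi=\psi+Ju$ and $\langle\psi,u\rangle=\nu$. $\square$

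## 4. The necessity of condition (A)

We begin with an obstruction valid in every Banach space. Linear structure in $J(X)$ is studied for its own sake in [4].

**Proposition 4.1.** *Suppose that $\Pi(C|\phi)\ne\emptyset$ for every proximinal affine hyperplane $C$ and every $\phi\in J(X)$. Then $J(X)$ is a linear subspace. If $X$ also has the Radon–Nikodým property, then $X$ is reflexive.*

**Proof.** Let $\phi,\psi\in J(X)$ with $\psi\ne0$, and choose $v\in\widetilde J(\phi-\psi)$. The hyperplane $C=\{x:\langle\psi,x\rangle=\langle\psi,v\rangle\}$ is proximinal because $\psi$ attains its norm. Also $v\in\partial\sigma_C(\psi)$, so $\psi$ solves (D) with data $(\delta_C,0,\phi)$. By (5), $\phi-\psi\in J(X)$. This proves linearity.

Under the Radon–Nikodým property, $J(X)$ contains a dense $G_\delta$ set [14]. By Baire's theorem, $X^*=J(X)-J(X)=J(X)$, and James's theorem applies. $\square$

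By a *Banach function space* we mean a Banach lattice which is an ideal of measurable functions on a $\sigma$-finite measure space $\Omega$ and contains a strictly positive function $e$. If $X$ is such a space with order continuous norm, then $X^*$ is a Banach function space under the integral pairing [10, Section 1.b].

**Lemma 4.1.** *Let $X$ be an order continuous Banach function space with the decomposition property. Then $\phi1_D\in J(X)$ for all $\phi\in J(X)$ and all measurable $D$.*

**Proof.** The subspace $K$ of functions vanishing off $D$ is proximinal, since $x1_D\in\pi(K|x)$. An element $u\in\Pi(K|\phi)$ minimizes $\|y\|^2-2\langle\phi1_D,y\rangle$ on all of $X$, because $\|y1_D\|\le\|y\|$. Hence $\phi1_D\in J(u)$. $\square$

For the rest of this section, $X$ is an order continuous Banach function space and $X^*$ is smooth. The space $\ell_\infty$ has no equivalent smooth norm [6], so it does not embed in $X^*$. Therefore $X^*$ is order continuous [10, Proposition 1.a.7], and $X^{**}$ is a Banach function space containing $X$ as a closed ideal. Uniqueness of $\widetilde J\chi$ also gives
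$$\widetilde J\chi=|\widetilde J\chi|\operatorname{sgn}\chi. \tag{7}$$

The following construction is the main step.

**Lemma 4.2.** *Let $v\in X^{**}\setminus X$ and $\psi\in X^*\setminus\{0\}$ satisfy*
$$\langle\psi,v\rangle=0,\qquad v+t\widetilde J\psi\notin X\quad\text{for all }t>0.$$
*Then there is a proximinal convex cone $K\subset X$ such that $\psi\in K^0$ and $v$ belongs to the weak\* closure of $K$.*

**Proof.** *Step 1: a norm that detects elements outside $X$.* Choose $\eta\in X^*$ with $\langle\eta,v\rangle=1$, and a strictly positive $\omega\in X^*$ with $\omega\ge|\psi|+|\eta|$. There are positive numbers $k_n\uparrow\infty$ such that
$$\langle\omega,(|u|-k_ne)_+\rangle\le4^{-n}\qquad(u\in X^{**},\ \|u\|\le n). \tag{8}$$
This is a standard consequence of order continuity of $X^*$ (cf. [3]). Indeed, if $D=\{|u|>ke\}$ and $\|u\|\le n$, then
$$\int_D\omega e\le n\|\omega\|/k,\qquad \langle\omega,(|u|-ke)_+\rangle\le n\|\omega1_D\|,$$
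and $\|\omega1_D\|\to0$ as $\int_D\omega e\to0$.

Let $\tau_n$ be the gauge of the convex hull of the unit ball of $X^{**}$ and the order interval $[-nk_ne,nk_ne]$. This hull is solid and weak\* compact. So $\tau_n$ is a weak\* lower semicontinuous lattice norm, and
$$\operatorname{dist}(u,X)\le\tau_n(u)\le\|u\|,\qquad\tau_n(k_ne)\le1/n. \tag{9}$$
Put $\tau=\sum_{n\ge1}2^{-n}\tau_n$.

*Step 2: the cone.* For $a\ge0$ and $s\in\mathbb R$, let $L(a,s)=s+\sqrt{a^2+s^2}$. This function is nonnegative, sublinear, Lipschitz, and nondecreasing in each variable. Both partial derivatives are positive when $a>0$. On $X^{**}$ define
$$\begin{aligned}
a(u)&=\big\langle\omega,\,|u-\langle\eta,u\rangle v|\big\rangle,\\
F(u)&=L\big(a(u),\,\tau(u)-\langle\eta,u\rangle\tau(v)\big),\\
H(u)&=\langle\psi,u\rangle+L\big(F(u),-\langle\eta,u\rangle\big).
\end{aligned}$$
These functions are sublinear, Lipschitz and weak\* lower semicontinuous. Set
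$$\widehat K=\{u\in X^{**}:H(u)\le0\},\qquad K=\widehat K\cap X.$$
Since $H\ge\psi$, we have $\psi\in K^0$.

Observe that $a(u)=0$ only on $\mathbb Rv$, and that $H(\lambda v)\ge2|\lambda|$ for $\lambda<0$. For $\lambda>0$ we have $F(\lambda v)=0$, so near $\lambda v$,
$$0\le H(u)-\langle\psi,u\rangle\le\frac{F(u)^2}{2\langle\eta,u\rangle}=O(\|u-\lambda v\|^2). \tag{10}$$

*Step 3: truncation.* Given $u\in X^{**}$ and $z\in X$, put
$$y_n=|z|\vee k_ne,\qquad u_n=(u\wedge y_n)\vee(-y_n).$$
Then $u_n\in X$, $|u_n|\le|u|$ and $|z-u_n|\le|z-u|$. By dominated convergence, $u_n\to u$ weak\*. By (8),
$$|\langle\psi,u_n-u\rangle|+|\langle\eta,u_n-u\rangle|+|a(u_n)-a(u)|=O(4^{-n}). \tag{11}$$
As $\tau(u_n)\le\tau(u)$, it follows that $\limsup H(u_n)\le H(u)$. Hence every $u$ with $H(u)<0$ lies in the weak\* closure of $K$.

If $\langle\psi,x\rangle<0$, then $H(v+tx)<0$ for small $t>0$ by (10). So $v$ also lies in that closure.

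*Step 4: proximinality.* Fix $z\in X$. By weak\* compactness, $z$ has a nearest point $u$ in $\widehat K$. If $u\in X$, it is a nearest point in $K$. Suppose therefore that $d=\operatorname{dist}(u,X)>0$.

Assume first that $u=\lambda v$ with $\lambda>0$. By (10), each $h\in X^{**}$ with $\langle\psi,h\rangle<0$ satisfies $u+th\in\widehat K$ for small $t>0$. By convexity and continuity of the norm, $u$ is then nearest to $z$ in the entire half-space $\{\psi\le0\}$ of $X^{**}$. This gives
$$\langle\psi,z-u\rangle=\|\psi\|\,\|z-u\|>0.$$
Thus $z=\lambda v+t\widetilde J\psi$ for some $t>0$, contrary to the hypothesis.

Consequently $u\notin\mathbb Rv$, so $a(u)>0$ and $F(u)>0$. For the truncations of Step 3, (9) and order continuity give
$$\tau_n(u_n)\le\frac1n+\|(|z|-k_ne)_+\|\longrightarrow0,\qquad \tau_n(u)\ge d.$$
Since $\tau_i(u_n)\le\tau_i(u)$ for every $i$, we obtain
$$\tau(u_n)\le\tau(u)-2^{-n-1}d$$
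for large $n$.

Now $H(u)$ is a Lipschitz function of the four numbers $\langle\psi,u\rangle$, $\langle\eta,u\rangle$, $a(u)$ and $\tau(u)$. It is nondecreasing in the last one, with positive derivative at the point under consideration. Together with (11), this yields $c>0$ such that
$$H(u_n)\le H(u)-c\,2^{-n}+O(4^{-n})<0$$
for large $n$. Hence $u_n\in K$. Since $\|z-u_n\|\le\|z-u\|\le\operatorname{dist}(z,K)$, we have $u_n\in\pi(K|z)$. $\square$

**Theorem 4.1.** *Let $X$ be an order continuous Banach function space with smooth dual. The following are equivalent:*

(i) *$X$ has the decomposition property.*

(ii) *$\Pi(C|\phi)\ne\emptyset$ for every proximinal convex set $C$ and every $\phi\in J(X)$.*

(iii) *$X$ satisfies* (A).

**Proof.** Theorem 3.2 gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. Assume (i). We first show that if $j\in X^*\setminus J(X)$ and $\phi\in J(X)$, then
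$$\langle j-\phi,\widetilde Jj\rangle=0\quad\Longrightarrow\quad \widetilde Jj-t\widetilde J(j-\phi)\in X\ \text{ for some }t>0. \tag{12}$$
Otherwise, Lemma 4.2 applies to $v=\widetilde Jj$ and $\psi=\phi-j$. The resulting cone $K$ satisfies $v\in\partial\delta_{K^0}(\psi)$. By (4), $\psi$ solves (D) with data $(\delta_K,0,\phi)$. Then (i) and (5) give $j\in J(X)$, a contradiction.

Next we prove that $J(X)$ is linear. Suppose that $\phi_1,\phi_2\in J(X)$ and $j=\phi_1+\phi_2\notin J(X)$, and let $v=\widetilde Jj$. The sets $D_i=\{|j|\le2|\phi_i|\}$ cover $\Omega$, so we may assume $v1_{D_1}\notin X$. For $k>0$, put
$$D=D_1\cap\{|v|>ke\},\qquad\chi=|\phi_1|(\operatorname{sgn}j)1_D.$$
Then $v1_D\notin X$. By (7), neither $j$ nor $\phi_1$ vanishes on $D$. Changes of sign are isometries, so Lemma 4.1 gives $\chi\in J(X)$.

The number $\langle\chi,v\rangle=\int_D|\phi_1v|$ is positive and tends to zero as $k\to\infty$. Choose $k$ so that $c=\|j\|^2/\langle\chi,v\rangle>2$. By (12),
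$$x:=v-t\widetilde J(j-c\chi)\in X$$
for some $t>0$. On $D$, the functions $j$ and $j-c\chi$ have opposite signs. Hence (7) gives $|v|1_D\le|x|$, which contradicts $v1_D\notin X$. Thus $J(X)$ is linear.

Finally, let $j_1,j_2\ne0$ and $j_1-j_2\in J(X)$. If one of them is in $J(X)$, then both are, and $t=1$ works in (A). Suppose neither is. Since $J(X)$ is a dense subspace, the map
$$\chi\mapsto\big(\langle\chi,\widetilde Jj_1\rangle,\langle\chi,\widetilde Jj_2\rangle\big)\in\mathbb R^2$$
has the same range on $J(X)$ as on $X^*$. So it vanishes at some $j_3\in j_1+J(X)$. Applying (12) with $j=j_i$ and $\phi=j_i-j_3$ gives
$$\widetilde Jj_i-t_i\widetilde Jj_3\in X,\qquad t_i>0,\quad i=1,2.$$
Therefore $\widetilde Jj_1-(t_1/t_2)\widetilde Jj_2\in X$. $\square$

## 5. Applications to classical spaces

We consider two kinds of integrand $M$:

- $M(t)=|t|^{p(\cdot)}$ on a nontrivial $\sigma$-finite measure space, where $p$ is measurable and $1<p<\infty$ almost everywhere;
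- $M(t)=\Phi(t)$ on $[0,1]$, where $\Phi$ is even, differentiable and strictly convex, $\Phi(0)=0$, and $\Phi(t)/t\to\infty$ as $t\to\infty$.

Write $I(x)=\int M(x)$ and $g=(M')^{-1}$. Give $L^M$ the Luxemburg norm, whose unit ball is $\{I\le1\}$, and let
$$X=E^M=\{x:I(\lambda x)<\infty\text{ for all }\lambda>0\}.$$
This is an order continuous Banach function space with dual $L^{M^*}$. When $M^*$ satisfies $\Delta_2$ (at infinity in the second case), $X^{**}=L^M$ isometrically; see [7,12].

The functional $I$ is continuous and Gâteaux differentiable on $X$. Hence $X$ is smooth, and
$$J(X)=\{cM'(x):c\ge0,\ x\in X,\ I(x)=1\}. \tag{13}$$
We also use the inequalities $M(g(s))\le sg(s)\le M^*(2s)$ and $M^*(s)\le sg(s)\le M(2g(s))$.

**Lemma 5.1.** (i) *Suppose that $j\in X^*\setminus J(X)$ vanishes on a set of positive measure, $g(j)\in X$ and $I(g(j))<1$. Then $X$ lacks the decomposition property.*

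(ii) *If $M^*$ satisfies $\Delta_2$, then $X^*$ is smooth, and for $j\ne0$,*
$$\widetilde Jj=\|j\|\,g(kj),\quad\text{where }k>0\text{ and }I(g(kj))=1. \tag{14}$$
*In this case $X$ satisfies* (A) *provided that*
$$g(aj+h)-g(j)\in X\quad\text{whenever }a>0,\ j,h\in X^*,\ g(h)\in X. \tag{15}$$

**Proof.** (i) Choose $y\in X$, supported where $j=0$, with $I(g(j)+y)=1$. By (13), $M'(g(j)+y)\in J(X)$. Its restriction to $\{j\ne0\}$ is $j$, so Lemma 4.1 applies.

(ii) The function $k\mapsto I(g(kj))$ is finite and continuous, and increases from $0$ to $\infty$. Choose $k$ as in (14), and put $w=g(kj)$. If $I(u)\le1$ and $u\ne w$, strict convexity gives
$$k\langle j,u-w\rangle<I(u)-I(w)\le0.$$
This proves smoothness and (14).

Assume (15). Taking $h=0$ and using (13), we see that $g(\phi)\in X$ for all $\phi\in J(X)$. If $j_1-j_2\in J(X)$, then (15) gives $g(k_1j_1)-g(k_2j_2)\in X$ for all $k_1,k_2>0$. Condition (A) now follows from (14). $\square$

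**Theorem 5.1.** *Let $1<p(\cdot)<\infty$ almost everywhere. The space $E^{p(\cdot)}$, with its Luxemburg norm, has the decomposition property if and only if $\operatorname{ess\,inf}p>1$. In that case it satisfies* (A).

**Proof.** Suppose $\operatorname{ess\,inf}p>1$. Then $M^*$ satisfies $\Delta_2$, and
$$g(s)=(|s|/p)^{1/(p-1)}\operatorname{sgn}s.$$
We verify (15). Let $n\ge2$. Every member of $L^M$ supported in $\{p\le n\}$ belongs to $X$. On $\{p>n\}$, the function $g$ is odd and is concave on $[0,\infty)$, so
$$|g(aj+h)-g(j)|\le2|g(h)|+|a^{1/(p-1)}-1|\,|g(j)|.$$
Thus the distance from $g(aj+h)-g(j)$ to $X$ is at most $|a^{1/(n-1)}-1|\,\|g(j)\|$. This tends to zero, which proves (15).

Suppose now $\operatorname{ess\,inf}p=1$. Choose $\varepsilon>0$ so that the complement of $D=\{p<1+\varepsilon\}$ has positive measure. There are disjointly supported unit vectors $x_n$ carried by $D\cap\{p\le1+1/n\}$. If $\|\sum a_nx_n\|\le1$, then
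$$\sum|a_n|\le\sum\big(2|a_n|^{1+1/n}+2^{-n}\big)\le3.$$
Hence the subspace of functions supported in $D$ contains $\ell_1$. By James's theorem, some $j\in X^*\setminus J(X)$ is supported in $D$. After multiplying $j$ by a small positive number, we have $I(g(j))<1$. Since $p$ is bounded on $D$, also $g(j)\in X$. Apply Lemma 5.1(i). $\square$

No upper bound on $p$ is required. For instance, counting measure on $\mathbb N$ and $p(n)=2n$ give a well-known smooth and strictly convex renorming of $c_0$, and Theorem 3.3 applies to it.

**Theorem 5.2.** *Let $\Phi$ be as above. The space $E^\Phi[0,1]$, with its Luxemburg norm, has the decomposition property if and only if both of the following hold:*

(O1) *There is $\lambda>1$ such that $\Phi'(\lambda t)\ge2\Phi'(t)$ for all large $t$.*

(O2) *Whenever $t_n\to\infty$ and $\Phi'(\lambda t_n)/\Phi'(t_n)\to\infty$ for one $\lambda>1$, the same is true for every $\lambda>1$.*

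*In that case it satisfies* (A).

**Proof.** Condition (O1) says that $g(2s)/g(s)$ is bounded for large $s$. It implies that $\Phi^*$ satisfies $\Delta_2$.

*Sufficiency.* Take $a,j,h$ as in (15), and let $\varepsilon>0$. Put $b=\max(2a,2/a)$, $w=|g(j)|$, and
$$S=\big\{t>0:\ \Phi'((1+\varepsilon)t)\ge b\Phi'(t),\ \ \Phi'(t)\ge b\Phi'(t/(1+\varepsilon))\big\}.$$
For each $\lambda>1$, the ratio $\Phi'(\lambda t)/\Phi'(t)$ is bounded on $[1,\infty)\setminus S$. Otherwise it would tend to infinity along some $t_n\to\infty$ outside $S$, and (O2), applied to $t_n$ and to $t_n/(1+\varepsilon)$, would put $t_n$ in $S$ for large $n$. Consequently
$$\Phi(\lambda t)\le c_\lambda(1+t\Phi'(t))\qquad(t\ge0,\ t\notin S).$$
Since $\int w\Phi'(w)=\int jg(j)<\infty$, we obtain $w1_{\{w\notin S\}}\in X$.

Where $w\in S$ and $|h|\le a|j|/2$, the definition of $S$ gives $|g(aj+h)-g(j)|\le\varepsilon w$. Everywhere else, (O1) bounds this difference by a constant multiple of
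$$1+|g(h)|+w1_{\{w\notin S\}}\in X.$$
Its distance to $X$ is therefore at most $\varepsilon\|w\|$. Letting $\varepsilon\to0$ proves (15).

*Necessity of* (O1). If (O1) fails, then for each $n$ there are arbitrarily large $s_n$ with $g(s_n')\ge4^ng(s_n)$, where $s_n'=(1+1/n)s_n$. Take them large enough that there are disjoint sets $B_n\subset[0,1/2]$ of measure $1/\Phi(g(s_n'))$. Put $j=\sum s_n1_{B_n}$.

By convexity, $\Phi(\lambda g(s_n))|B_n|\le\lambda4^{-n}$ when $0<\lambda\le4^n$. Thus $g(j)\in X$, $j\in X^*$ and $I(g(j))<1$. On the other hand, $I(g(kj))=\infty$ for every $k>1$. By (13), $j\notin J(X)$, and Lemma 5.1(i) applies.

*Necessity of* (O2). Suppose that (O1) holds and (O2) fails. There are $t_n\to\infty$ and $\lambda,\lambda_0,a>1$ such that
$$\Phi'(\lambda t_n)/\Phi'(t_n)\to\infty,\qquad\Phi'(\lambda_0t_n)\le a\Phi'(t_n).$$
Divide $[t_n,\lambda t_n]$ geometrically into a slowly increasing number of pieces. This gives $t_n'\to\infty$ and $\lambda_n\to1$, with $1<\lambda_n\le\lambda$, such that $\Phi'(\lambda_nt_n')/\Phi'(t_n')\to\infty$. Passing to a subsequence, assume that both divergent ratios are at least $2^n$.

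For small $\delta>0$, choose pairwise disjoint sets $B_n,B_n'\subset[0,1/2]$ with
$$t_n\Phi'(t_n)|B_n|=t_n'\Phi'(t_n')|B_n'|=\delta2^{-n},$$
and put
$$j=\sum_n\big(\Phi'(t_n)1_{B_n}+\Phi'(t_n')1_{B_n'}\big).$$
Then $\int jg(j)=2\delta$. So $j\in X^*$, and by (O1) we may assume $I(g(aj))<1$.

Because $\Phi(2\lambda t)\ge\lambda t\Phi'(\lambda t)$, neither the restriction of $g(j)$ to $\bigcup B_n$ nor its restriction to $\bigcup B_n'$ belongs to $X$. The ratio $g(aj)/g(j)$ is at least $\lambda_0$ on $B_n$, while its value on $B_n'$ tends to $1$. Using the first family when $t<\lambda_0$ and the second when $t\ge\lambda_0$, we find that
$$g(aj)-tg(j)\notin X\qquad\text{for all }t>0.$$

Choose $c_1,c_2>0$ so that $j_i=j+c_i1_{(1/2,1]}$ satisfy $I(g(aj_1))=I(g(j_2))=1$. Then $j_1-j_2\in J(X)$ by (13), and (14) shows that (A) fails. By Theorem 4.1, so does the decomposition property. $\square$

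**Example 1.** The function $\Phi(t)=\cosh t-1$ satisfies (O1) and (O2). Here $X$ is nonreflexive, $X^*=L\log L$, and $J(X)=\bigcap_{q<\infty}L^q$. Formula (2) therefore has a regularity consequence. If $K\subset X$ is a proximinal convex cone and $\phi$ has finite moments of all orders, then so does its best approximation $P_{K^0}\phi$ in the dual norm.

**Remark.** Under (O1) alone, $J(X)=\{\phi:g(\phi)\in X\}$ is linear. To obtain (O1) without (O2), take $\Phi'(t)=t\,m(t)$ for $t\ge0$, where $m$ is positive, continuous and nondecreasing, is constant on each $[4^n,2\cdot4^n]$, and satisfies $m(4^{n+1})/m(4^n)\to\infty$. Thus the necessary condition in Proposition 4.1 does not imply the decomposition property.

Our last result shows that the set-valued decomposition (6) can also hold in nonreflexive spaces whose dual is not smooth.

**Theorem 5.3.** *Let $T$ be a locally compact Hausdorff space. Then $X=C_0(T)$, with the supremum norm, has the decomposition property if and only if $T$ is discrete. In that case $\Pi(C|\phi)\ne\emptyset$ for every proximinal convex set $C$ and every $\phi\in J(X)$.*

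**Proof.** Let $T$ be discrete. A functional $\phi\in J(X)$ has finite support $S$. Let $v\in\ell_\infty(T)$ be a weak\* cluster point of a minimizing sequence for $\|y\|^2-2\langle\phi,y\rangle$ on $C$, and put $\rho=\|v\|$. It suffices to find $c\in C$ with $c=v$ on $S$ and $\|c\|\le\rho$.

For $\theta\in\{-1,1\}^S$, let $z^\theta=v+\rho\theta$ on $S$ and $z^\theta=0$ elsewhere. Since $v$ is in the weak\* closure of $C$,
$$\operatorname{dist}(z^\theta,C)=\sup_{\|\chi\|\le1}\big(\langle\chi,z^\theta\rangle-\sigma_C(\chi)\big)\le\|z^\theta-v\|\le\rho.$$
Choose $c^\theta\in\pi(C|z^\theta)$. Then $|c^\theta|\le\rho$ off $S$, and $\theta(c^\theta-v)\ge0$ on $S$. A finite set meeting every closed orthant of $\mathbb R^S$ cannot be strictly separated from $0$. So some convex combination of the $c^\theta$ equals $v$ on $S$, and this is the required $c$.

If $T$ is not discrete, some compact subset contains distinct points $t_n$ and a cluster point $t$ different from all of them. The functional $\phi(x)=\sum_{n\ge1}2^{-n}x(t_n)$ attains its norm, and $K=\{x:x(t)=0\}$ is proximinal. The restriction of $\phi$ to $K$ has norm one. An element $u\in\Pi(K|\phi)$ would therefore satisfy $\|u\|=\phi(u)=1$. This forces $u(t_n)=1$ for all $n$, hence $u(t)=1$, which is impossible. $\square$
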